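# A Hypergeometric Identity gives Short Proofs of the Guarantees of the Restarted Bayesian Online Change-point Detector

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this note, we give short proofs of the two main theorems of Alami, Maillard and Féraud (2020), which control the false alarm rate and the detection delay of the Restarted Bayesian Online Change-point Detector (R-BOCPD). The detector restarts exactly when a hypergeometric probability is small, and one Gaussian upper bound on that probability serves both theorems. The only concentration tools are the fixed-sample inequalities of Chebyshev and Hoeffding. All the original constants are kept, and the false alarm guarantee is obtained for a wider range of tunings. The delay formula needs a sign condition that was left implicit; we state it and show that it cannot be dropped.

## 1. Introduction and related works

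An online change-point detector must react quickly to a change of distribution and stay silent otherwise. For Bernoulli streams with unknown means, Alami et al. (2020) derived R-BOCPD from the Bayesian recursions of Fearnhead & Liu (2007) and Adams & MacKay (2007). Their Theorem 2 bounds its false alarm probability and their Theorem 3 bounds its delay. Their analysis combines Pinsker's inequality with four lemmas:

- a two-sided estimate of the cumulative loss (their Lemma 4);
- a time-uniform and a doubly time-uniform inequality for the Kullback-Leibler divergence (Lemmas 5 and 6);
- a doubly time-uniform inequality for differences of means (Lemma 7, after Maillard, 2019).

Alami et al. (2023) give a multinomial version. Saha & Ramdas (2026) treat the same detection problem with e-processes, but for different detectors. We know of no earlier simplification of the analysis of R-BOCPD itself.

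The proofs below use neither Pinsker's inequality nor these four lemmas, and they need no Stirling formula or peeling. They do borrow several ideas. Conditioning on the number of successes is the principle of Fisher's exact test, applied to change-points by Ross et al. (2013) and De & Mukherjee (2020), among others. Changing measure at the crossing time of a conditioned walk is a classical method (Siegmund, 1986; James et al., 1988). Our likelihood ratio is the prior-posterior ratio of Waudby-Smith & Ramdas (2020) for a uniform prior. Gaussian bounds for the hypergeometric law go back to Hoeffding (1963) and Serfling (1974). Bounding a delay by inspecting a single split at a single time is standard; see for instance Besson et al. (2022). Our contribution is to bring R-BOCPD into this framework, together with a counting argument (Lemma 3) that covers the whole range of the false alarm theorem.

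Section 2 fixes the setting and Section 3 rewrites the restart test. Section 4 states the guarantees and the two lemmas behind them. Complete proofs are in the appendices.

## 2. Sequential change-point detection setting

Fix a starting time $r$ and a change-point $\tau_c>r$, possibly infinite. The observations $x_r,x_{r+1},\dots$ are independent Bernoulli variables, with mean $\theta_1$ before $\tau_c$ and mean $\theta_2$ from $\tau_c$ on. The gap is $\Delta=|\theta_1-\theta_2|$, and $\delta\in(0,1)$ is an error probability.

**Notation 1.** We write $\mathbf x_{s:t}=(x_s,\dots,x_t)$, and $\widehat\mu_{s:t}$ for its average. To a triple $r<s\le t$ we always attach the lengths
$$a=s-r,\qquad b=t-s+1,\qquad n=a+b.$$
The number of ones among the first $j$ symbols of a binary sequence is denoted by $S_j$. For the observations, $S_j=x_r+\dots+x_{r+j-1}$.

**Performance assessment.** Let $\widehat\tau$ be the time of the first alarm. A false alarm is the event $\widehat\tau<\tau_c$. The detection delay is $(\widehat\tau-\tau_c)^+$.

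## 3. The R-BOCPD test as a hypergeometric test

### 3.1. The restart procedure

After $j$ symbols containing $i$ ones, the Laplace predictor gives probability $(i+1)/(j+2)$ to a further one. This rule defines a law $Q$ on binary sequences. Multiplying the successive predictions, a prefix $w$ of length $j$ with $i$ ones has probability
$$Q(w)=\frac{i!\,(j-i)!}{(j+1)!}=\frac1{(j+1)\binom ji}.\tag{1}$$
In particular, **under $Q$ the variable $S_j$ is uniform on $\{0,\dots,j\}$.**

**Definition 1** (R-BOCPD). Given parameters $\eta_{r,s,t}\in(0,1)$, let
$$\vartheta_{r,r,t}=Q(\mathbf x_{r:t}),\qquad \vartheta_{r,s,t}=\eta_{r,s,t}\,Q(\mathbf x_{r:s-1})\,Q(\mathbf x_{s:t})\quad(r<s\le t),\tag{2}$$
$$\mathtt{Restart}_{r:t}=\mathbb I\{\exists s\in(r,t]:\vartheta_{r,s,t}>\vartheta_{r,r,t}\}.$$
The alarm time $\widehat\tau$ is the first $t$ with $\mathtt{Restart}_{r:t}=1$.

These are the weights of Alami et al. (2020, Equation 10), whose cumulative loss is $\widehat L_{s:t}=-\log Q(\mathbf x_{s:t})$.

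### 3.2. Rewriting the test

For given $n$ and $0\le k\le n$, which we omit from the notation, define the hypergeometric probabilities
$$H_a(i)=\binom ai\binom{n-a}{k-i}\Big/\binom nk,\tag{3}$$
where binomial coefficients out of range are zero. Substituting (1) into (2) gives the following identity.

**Lemma 1** (Hypergeometric form of the test). *With $k=S_n$,*
$$\vartheta_{r,s,t}>\vartheta_{r,r,t}\iff H_a(S_a)<\eta_{r,s,t}\,\frac{n+1}{(a+1)(b+1)}.\tag{4}$$

## 4. Performance guarantees

### 4.1. Non-asymptotic analysis of R-BOCPD

The first result is Theorem 2 of Alami et al. (2020), with the endpoint $\alpha=1$ also allowed.

**Theorem 1** (False alarm rate). *Let $\alpha\ge1$. Suppose that for all $r<s\le t<\tau_c$,*
$$\eta_{r,s,t}<\frac{\sqrt{ab}}{10(n+1)}\left(\frac{\log(4\alpha+2)\,\delta^2}{4n\log((\alpha+3)n)}\right)^{\alpha}.\tag{5}$$
*Then $\mathbb P\{\exists t\in[r,\tau_c):\mathtt{Restart}_{r:t}=1\}\le\delta$. The same conclusion holds if (5) is replaced by*
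$$\eta_{r,s,t}\le\eta^\star_{r,s,t}:=\frac{\delta^2\sqrt{ab}}{40\,n(n+1)}.\tag{6}$$

The second result is their Theorem 3. It involves the quantities
$$f_{r,s,t}=\log(a+1)+\log(b+1)-\tfrac12\log n+\tfrac98,$$
$$\mathcal C_{r,s,t,\delta}=\frac{\sqrt2}{2}\left(\sqrt{\frac{1+1/a}{a}\log\frac{2\sqrt{a+1}}{\delta}}+\sqrt{\frac{1+1/b}{b}\log\frac{2n\sqrt{b+1}\,\log^2n}{\delta\log2}}\right).$$
For $\tau_c<\infty$ and an integer $d\ge1$, let $\eta_d$, $f_d$ and $\mathcal C_d$ be the values at $(s,t)=(\tau_c,\tau_c+d-1)$. At this pair, $a=\tau_c-r$ and $b=d$.

**Theorem 2** (Detection delay). *Let $d\ge1$ satisfy $\mathcal C_d<\Delta$,*
$$\eta_d>\exp\big(-2a(\Delta-\mathcal C_d)^2+f_d\big),\tag{7}$$
*and*
$$d>\frac{(1-\mathcal C_d/\Delta)^{-2}}{2\Delta^2}\times\frac{-\log\eta_d+f_d}{1+\dfrac{\log\eta_d-f_d}{2a(\Delta-\mathcal C_d)^2}}.\tag{8}$$
*Then $\mathbb P\{\mathtt{Restart}_{r:\tau_c+d-1}=1\}\ge1-\delta$. In particular, with probability at least $1-\delta$, the delay does not exceed the least such $d$, denoted by $\mathfrak D_{\Delta,r,\tau_c}$.*

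Condition (7) is the original lower bound on $\eta_{r,s,t}$. We require it only at $s=\tau_c$, where the relative gap of Alami et al. equals $\Delta$.

**Remark 1** (The sign condition). The original statement does not spell out $\mathcal C_d<\Delta$, but it is false without it. Take $r=1$, $\tau_c=2$, $\Delta>0$, $\eta_{r,s,t}=1/n$ and any finite horizon $T\ge3$. As $\delta\to0$, every $\mathcal C_{r,s,t,\delta}$ tends to infinity. So for small $\delta$ the original lower bound on $\eta_{r,s,t}$ holds at all pairs $(s,t)$, and (8) holds at $d=1$. Yet $H_a(S_a)\ge1/n$ for $n\le3$, so by (4) no alarm is possible up to time $\tau_c+1$.

**Discussion about the order of the delay.** Fix $\Delta>0$, choose $\eta=\eta^\star$, and let $L=\log(1/\delta)\to\infty$ with $a/L\to\infty$ and $\log a=o(L)$. For $d=\lceil\kappa L\rceil$ we have $\mathcal C_d\to1/\sqrt{2\kappa}$ and $f_d-\log\eta_d=2L+o(L)$. By the equivalent form (11) in Appendix C, the conditions of Theorem 2 eventually hold whenever $\Delta\sqrt{2\kappa}>1+\sqrt2$. Hence
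$$\mathfrak D_{\Delta,r,\tau_c}\le\big((1+\sqrt2)^2+o(1)\big)\frac{\log(1/\delta)}{2\Delta^2}.$$
This has the order in $\delta$ of the lower bound of Lai & Xing (2010). We make no claim that the constant is optimal.

### 4.2. Sketch of proof for the two guarantees

Both theorems use the same estimate.

**Lemma 2** (Gaussian upper bound). *Let $a,b\ge1$, $n=a+b$ and $p=k/n$. For every integer $i$,*
$$H_a(i)\le\frac{3(n+1)}{\sqrt n}\exp\left(-\frac{2n}{ab}(i-ap)^2\right).$$

For the delay, Lemma 2 shows that well-separated empirical means trigger (4). The time $\tau_c+d-1$ is deterministic, so one application of Hoeffding's inequality provides the separation.

For false alarms, we fix $n$ and condition on $S_n=k$. The data then follow the uniform law $P_k$ on words of length $n$ with $k$ ones, whatever $\theta_1$ is. The next lemma handles all splits in the first half of the word at once, and symmetry handles the second half.

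**Lemma 3** (Crossing probability). *Let $n\ge2$, $0\le k\le n$ and $\gamma\in(0,1)$. Let $\lambda\ge3$ satisfy $\lambda^2\ge1+2\log(6n^{3/2}/\gamma)$. Then*
$$P_k\big\{\exists a\in[1,n/2]:(a+1)H_a(S_a)<\gamma\sqrt a\big\}\le\tfrac12\,\gamma\lambda\log n.$$

We apply it with $\gamma$ of order $n^{-3/2}$, so a union bound over $n$ finishes the proof.

**Remark 2** (Why a count is needed). Ville's inequality would give $\gamma\sqrt{n/2}$ in Lemma 3. Under (5), this route leads to the series $\sum_n(n\log n)^{-\alpha}$, which is unbounded as $\alpha\downarrow1$. The gain of almost $\sqrt n$ comes from the uniformity of $S_a$ under $Q$. By Lemma 2, only about $\sqrt a$ of its $a+1$ values avoid a crossing, so under $Q$ the first crossing comes early.

## 5. Conclusion and future work

Both guarantees of R-BOCPD follow from the identity (4), one Gaussian bound and one count. The same argument validates the explicit tuning $\eta^\star$, which involves neither $\alpha$ nor a logarithm. The tuning $\eta_{r,s,t}=1/n$ used in the experiments of Alami et al. (2020) satisfies neither (5) nor (6), so it lies outside both their false alarm theorem and ours. A natural next step is to carry the counting argument over to multinomial observations.

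## A. Proofs of the lemmas

We use Hoeffding's inequality (Hoeffding, 1963, Theorem 2) in the following form. Let $Z$ be a finite sum of independent variables, the $j$-th of which lies in an interval of length $c_j$. For $z\ge0$, each of $\mathbb P\{Z-\mathbb EZ\ge z\}$ and $\mathbb P\{Z-\mathbb EZ\le-z\}$ is at most $\exp(-2z^2/\sum_jc_j^2)$.

**Proof of Lemma 2.** Let $U\sim\mathrm{Bin}(a,p)$ and $V\sim\mathrm{Bin}(b,p)$ be independent. Since $k-i-bp=-(i-ap)$, Hoeffding's inequality gives
$$H_a(i)\,\mathbb P\{U+V=k\}=\mathbb P\{U=i\}\,\mathbb P\{V=k-i\}\le\exp\Big(-2\big(\tfrac1a+\tfrac1b\big)(i-ap)^2\Big).$$
The variable $U+V\sim\mathrm{Bin}(n,k/n)$ has mean and mode $k$, and variance at most $n/4$. By Chebyshev's inequality, the at most $2\sqrt n+1$ integers within $\sqrt n$ of $k$ carry mass at least $3/4$. Therefore
$$\frac1{\mathbb P\{U+V=k\}}\le\frac43(2\sqrt n+1)\le\frac{3(n+1)}{\sqrt n},$$
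where the last inequality is equivalent to $4\sqrt n\le n+9$. ∎

**Proof of Lemma 3.** Keep $n$ and $k$ fixed, and call a pair $(a,i)$ *rare* if $(a+1)H_a(i)<\gamma\sqrt a$. For any binary sequence, let $\sigma$ be the first $a\in[1,n/2]$ such that $(a,S_a)$ is rare, and let $Y=\sqrt\sigma$. If there is no such $a$, set $\sigma=\infty$ and $Y=0$.

*Step 1: change of measure.* By (1) and (3), a prefix $w$ of length $a$ with $i$ ones satisfies
$$P_k(w)=\binom{n-a}{k-i}\Big/\binom nk=(a+1)H_a(i)\,Q(w).$$
The event $\{\sigma=a\}$ depends only on the first $a$ symbols, so $P_k\{\sigma=a\}\le\gamma\sqrt a\,Q\{\sigma=a\}$. Summing over $a$,
$$P_k\{\sigma<\infty\}\le\gamma\,\mathbb E_Q[Y].\tag{9}$$

*Step 2: counting.* Let $1\le a\le n/2$ and $\ell=\log(6n^{3/2}/\gamma)$. If $(a,i)$ is not rare, then by Lemma 2
$$\gamma/n\le H_a(i)\le6\sqrt n\,e^{-2(i-ap)^2/a},$$
so $|i-ap|\le\sqrt{a\ell/2}$. The number of such integers $i$ is at most
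$$1+\sqrt{2a\ell}\le\sqrt{(1+a)(1+2\ell)}\le\lambda\sqrt{a+1},$$
by the Cauchy-Schwarz inequality. Since $S_a$ is uniform under $Q$, it follows that $Q\{\sigma>a\}\le\lambda/\sqrt{a+1}$.

Taking $a=\lfloor y^2\rfloor$ gives $Q\{Y>y\}\le\lambda/y$ for $1\le y\le\sqrt{n/2}$. As $Y\le\sqrt{n/2}$ and $\lambda\log2\ge2$,
$$\mathbb E_Q[Y]\le1+\int_1^{\sqrt{n/2}}\frac\lambda y\,dy=1+\frac\lambda2\log\frac n2\le\frac\lambda2\log n.$$
Together with (9), this proves the lemma. ∎

## B. Proof of Theorem 1 (false alarm rate)

*Step 1: removing $\alpha$.* The ratio $\log(4\alpha+2)/\log((\alpha+3)n)$ is always at most $2$, and it is at most $1$ for $n\ge4$. So the bracket in (5) is below $1$, and (5) implies (6) for $n\ge4$.

For $n\le4$ no alarm is possible under either hypothesis: the right side of (4) is below $1/10$, whereas $H_a(S_a)\ge1/\binom nk\ge1/6$. For $n\ge5$, by (4) and (6), an alarm requires a split $a+b=n$ with
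$$H_a(S_a)<\frac{\delta^2}{40n}\cdot\frac{\sqrt{ab}}{(a+1)(b+1)}.\tag{10}$$

*Step 2: one value of $n$.* Fix $t<\tau_c$ with $n=t-r+1\ge5$, and condition on $S_n=k$, so that $\mathbf x_{r:t}$ has law $P_k$. Reversing the word preserves $P_k$. It also exchanges $a$ and $b$ in (10), because $H_b(k-i)=H_a(i)$. At the cost of a factor $2$, we may therefore restrict to $a\le n/2$. Then $\sqrt b/(b+1)\le\sqrt{2/n}$, and since $\sqrt2/40<1/28$, inequality (10) implies
$$(a+1)H_a(S_a)<\gamma\sqrt a,\qquad\gamma=\frac{\delta^2}{28\,n^{3/2}}.$$
Put $u=\log n$ and $c=4+u/2$, so that $c^2=12+6u+(2-u/2)^2$. Using $2\log168<11$,
$$1+2\log\frac{6n^{3/2}}\gamma\le12+6u+2\log\delta^{-2}\le c^2+2(\delta^{-2}-1)\le\frac{c^2}{\delta^2}.$$
Lemma 3 thus applies with $\lambda=c/\delta$. Its bound does not depend on $k$, so
$$\mathbb P\{\mathtt{Restart}_{r:t}=1\}\le\gamma\lambda\log n=\frac\delta{28}\cdot\frac{4\log n+\frac12\log^2n}{n^{3/2}}.$$

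*Step 3: summing over $n$.* The last expression decreases on $[4,\infty)$, because $\log4>4/3$. Its sum over $n\ge5$ is therefore at most its integral over $[1,\infty)$, which equals
$$\frac\delta{28}\int_0^\infty\Big(4u+\frac{u^2}2\Big)e^{-u/2}\,du=\frac{24}{28}\,\delta<\delta.\qquad∎$$

## C. Proof of Theorem 2 (detection delay)

Let $t=\tau_c+d-1$, $n=a+d$, $g=\Delta-\mathcal C_d>0$ and $A=f_d-\log\eta_d>0$. Condition (7) reads $2g^2-A/a>0$, and (8) reads $d>A/(2g^2-A/a)$. Together they are equivalent to
$$\frac{2ad}{n}\,g^2>A.\tag{11}$$

*Step 1: the means separate.* Let $Z=\mathrm{sign}(\theta_1-\theta_2)\,(\widehat\mu_{r:\tau_c-1}-\widehat\mu_{\tau_c:t})$. It has mean $\Delta$, and it is a sum of independent terms whose squared ranges add up to $v=1/a+1/d$. Both outer logarithms in $\mathcal C_d$ are at least $\log(1/\delta)$, so $\mathcal C_d^2\ge\frac v2\log(1/\delta)$. By Hoeffding's inequality, $Z\ge g$ with probability at least $1-\delta$.

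*Step 2: the test fires.* With $k=S_n$ and $p=k/n$, we have $|S_a-ap|=\frac{ad}n|Z|$. On the event $Z\ge g$, Lemma 2 and (11) give
$$H_a(S_a)\le\frac{3(n+1)}{\sqrt n}\,e^{-2adg^2/n}<\frac{3(n+1)}{\sqrt n}\,e^{-A}=3e^{-9/8}\,\eta_d\,\frac{n+1}{(a+1)(d+1)}.$$
Since $e^{9/8}>3$, inequality (4) holds at $s=\tau_c$, and so $\mathtt{Restart}_{r:t}=1$. ∎
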